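# A Descending Multiplier Method for Block-Structured Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods solve block-structured integer programs by alternating linear block subproblems with multiplier updates. Their known global guarantees assume that the augmented Lagrangian is minimized exactly. We give a multiplier rule that needs no such assumption. Starting from a solution of a tightened Dantzig–Wolfe relaxation, a logarithmic number of cyclic block sweeps produces an exactly feasible integer solution of no greater cost. The tightening depends on the number $r$ of coupling constraints that one block solution meets, and not on the numbers of blocks or constraints. For unit capacities, and for arbitrary matroid constraints, a factor $4r-2$ suffices, which is optimal up to a constant. The method also list-colors the intersection of $r$ matroids in polynomial time with $4r-2$ times their largest chromatic number. It further gives a constant-factor approximation for the restricted submodular Santa Claus problem.

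**Index Terms.** Integer programming, multiplier method, block coordinate descent, matroids, linear convergence.

## 1 Introduction

We study the problem

$$f^{\rm IP}=\min\Big\{\sum_{j=1}^p c_j^\top x_j:\ \ell:=\sum_{j=1}^pA_jx_j\in\mathcal K,\ \ x_j\in\mathcal X_j\Big\}.\tag{1}$$

Each nonempty set $\mathcal X_j\subseteq\{0,1\}^{n_j}$ is accessed through a linear optimization oracle. The $m$ coordinates of $\ell$ are *resources*, scaled so that $A_jx_j\in[0,1]^m$ on $\mathcal X_j$. The resources are partitioned into coupling constraints of two kinds, which together define $\mathcal K$.

- A *row* is one resource $i$ with the constraint $\ell_i\le b_i$, where $b_i\ge1$. It is *integral* if $b_i$ is an integer and $(A_jx_j)_i$ is always $0$ or $1$. An integral row with $b_i=1$ is a *unit row*.
- A *matroid group* is a set $E$ of resources carrying a matroid, with the constraints $\ell(S)\le{\rm rk}(S)$ for $S\subseteq E$. On $E$, every $A_jx_j$ is zero or a unit vector.

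Wang, Zhang, Pu, Gao and Wen [1] apply an augmented Lagrangian method (ALM) with block coordinate descent (BCD) to block-structured programs. For unit rows their block updates are linear, and the method schedules hundreds of trains in minutes. Their convergence theorem, however, assumes that BCD returns a global minimizer. For a large penalty this is as hard as (1).

This leaves open when multipliers and linear block updates alone yield a feasible solution, how good that solution is, and how quickly it is found. We answer these questions for a new multiplier rule.

### 1.1 Related Work

Exact augmented Lagrangian duality [2] concerns global minimizers. Dual decomposition recovers feasible solutions after a tightening of the right-hand side, but in [3] the tightening grows with the number of coupling constraints.

For unit rows, (1) is a bipartite hypergraph matching problem. Suppose that each block solution uses at most $r$ resources and that a fractional solution has load at most $\theta$ on every resource.

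- Haxell's theorem [4] gives feasibility for $\theta\le1/(2r-1)$.
- Aharoni, Berger and Meshulam [5] reach $\theta\le1/r$. A proof without topology is still sought [6].
- Aharoni, Berger and Ziv [7] proved the cost-preserving form of Haxell's independent transversal theorem.
- Algorithms under strengthened Haxell conditions appear in [8], [9], [10].

The closest result is that of Graf, Harris and Haxell [11]. For fixed $\varepsilon>0$, their randomized polynomial-time algorithm preserves cost when $\theta\le1/((2+\varepsilon)r)$. It combines degree reduction with the algorithm of [9], and its exponent depends on $\varepsilon$.

Larger capacities can be treated with the algorithmic Lovász Local Lemma [12], [13] and its derandomization [14]. These methods use the locality of conflicts, which a general matroid lacks.

Our multipliers borrow from online algorithms. Exponential prices with rerouting come from [15]. Comparing prices with payments and lost surplus is the idea of balanced prices [16], [17], and surplus-based fixed-point prices appear in [18]. The matroid prices are essentially those of Kleinberg and Weinberg [19]. In [16]–[19], prices secure a fraction of the total welfare and agents may remain unserved. Our new step is to feed each block's payment back as its value. This gives a monotone iteration that serves *every* block.

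### 1.2 Contributions

(i) We show that the multiplier update of [1] can remain infeasible forever, for all step sizes, even if the fractional load is arbitrarily small.

(ii) We propose a descending multiplier method (DMM) and prove that it converges linearly (Theorem 4.1). For unit rows and matroid groups it gives, in deterministic oracle-polynomial time, a feasible solution whose cost is at most the Dantzig–Wolfe bound with capacities divided by $4r-2$. With the factor $8r-2$, the contraction per sweep is $63/64$. For capacities of order $\log r$ or more, a factor $O(\log r)$ suffices.

(iii) We list-color the intersection of $r$ matroids, each of chromatic number at most $\chi$, from lists of size $(4r-2)\chi$ in polynomial time. Bounds linear in $r$ were known through topology [20], [21]. The best polynomial-time bound that we know of for general matroids is $(r^2-r)\chi$, for ordinary coloring [22].

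(iv) We bound the integrality gap of the configuration LP for the restricted submodular Santa Claus problem by $36$, and obtain a constant-factor approximation. The best earlier factor that we know of is $O(\log\log n)$ [23].

The constant is not sharp. For unit rows alone, our admissible load is about half that of [11] and a quarter of the existence bound of [5]. For large capacities, the Local Lemma tolerates more load than we do.

### 1.3 Notation and Organization

A *column* is an element $v\in\mathcal X_j$, labeled by its block $j(v)=j$. Its cost is $c(v)=c_j^\top v$ and its usage is $y(v)=A_jv$. We write $t_+=\max\{t,0\}$ and $w(S)=\sum_{v\in S}w_v$, and we set $0\cdot\infty=0$.

Section 2 introduces the tightened relaxation. Section 3 describes the method, Section 4 proves convergence, and Section 5 gives the applications.

## 2 The Tightened Relaxation

**Definition 2.1.** A *fractional solution* is a pool $V$ of columns with weights $\mu_v>0$ that sum to one in each block. Put $\bar c=\sum_v\mu_vc(v)$ and $\bar y=\sum_v\mu_vy(v)$.

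Let $\theta\in\mathbb R^m_{>0}$ take a constant value $\theta_E$ on each group $E$. The fractional solution has *load at most* $\theta$ if $\bar y_i\le\theta_i$ for every row and $\bar y(S)\le\theta_E\,{\rm rk}(S)$ for every subset $S$ of every group $E$. The least cost of such a solution is $f^{\rm DW}(\theta)$.

Thus $f^{\rm DW}(\theta)$ is the Lagrangian dual bound of the tightened problem. The next definition allows for blocks that can give up some of their resources.

**Definition 2.2.** Numbers $s_{vi}\ge0$ are *sensitivities* of $v\in V$ if $s_{vi}=y_i(v)$ on matroid groups and the following holds. For every set $Z$ of rows with $\sum_{i\in Z}s_{vi}<1$, block $j(v)$ has a column $v'$ with

$$c(v')\le c(v),\qquad y(v')\le y(v),\qquad y_i(v')=0\ \ (i\in Z).$$

The *default* choice is $s_{vi}=1$ if $y_i(v)>0$ and $s_{vi}=0$ otherwise. It is always valid, with $v'=v$. Under this choice, $\sum_is_{vi}$ counts the coupling constraints that $v$ meets.

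Let $h_i=b_i$ for integral rows, $h_i=b_i-1$ for other rows, and $h_i=1$ on matroid groups.

**Assumption 2.1.** We are given a fractional solution of load at most $\theta$, sensitivities, and numbers $a,\varepsilon>0$ such that

$$a+\sum_{i=1}^m s_{vi}\,q_i\le1-\varepsilon\quad(v\in V),\qquad\text{where } q_i=\Big(1+\frac a{\theta_i}\Big)^{-h_i}.\tag{2}$$

**Proposition 2.1.** *Let $r\ge1$ be real, and suppose that $\sum_is_{vi}\le r$ for all $v\in V$. Then (2) holds in each of the following cases.*

*(i) All $h_i=1$ and $\theta_i=1/(4r-2)$, with $\varepsilon=1/(32r^2)$.*

*(ii) All $h_i>0$ and $\theta_i=\frac12\big((4r)^{1/h_i}-1\big)^{-1}$, with $\varepsilon=1/4$. This load equals $1/(8r-2)$ when $h_i=1$, and is at least $h_i/(4\ln 4r)$ when $h_i\ge\ln4r$.*

**Proof.** (i) Let $\theta$ denote the common load and take $a=(1-\theta)/2$. Then $q_i=2\theta/(1+\theta)$ and

$$1-a-rq_i=\frac{(1+\theta)^2-4r\theta}{2(1+\theta)}=\frac1{2(4r-2)(4r-1)}\ge\frac1{32r^2}.$$

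(ii) Take $a=1/2$, so that $q_i=1/(4r)$. The last claim follows from ${\rm e}^t-1\le2t$ on $[0,1]$. ∎

For every fixed capacity, these loads have the correct order in $r$.

**Proposition 2.2.** *For all integers $h,N\ge1$, there is an infeasible instance with integral rows of capacity $h$ and $r=\binom{hN}h$ resources per column that has a fractional solution of load $(h+1)/N\le{\rm e}(h+1)r^{-1/h}$.*

**Proof.** Take $hN+1$ blocks, each with columns numbered $1,\dots,N$. Create a resource $(t,S)$ for each $t\le N$ and each set $S$ of $h+1$ blocks. It is used by column $t$ of every block in $S$.

Uniform weights give load $(h+1)/N$, and $r\le({\rm e}N)^h$. In any integer assignment, some $h+1$ blocks choose the same number and overload their common resource. ∎

## 3 Descending Multiplier Method

### 3.1 Failure of the residual update

The method ALM-C of [1] minimizes

$$c^\top x+\lambda^\top(Ax-b)+\tfrac\rho2\|(Ax-b)_+\|^2$$

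one block at a time. With a step size $\alpha^k>0$, it then sets

$$\lambda\leftarrow(\lambda+\alpha^k(Ax-b))_+,\qquad \rho\leftarrow\rho+\tfrac{\alpha^k}2\|(Ax-b)_+\|^2.$$

**Proposition 3.1.** *For every $N\ge1$ there is a feasible instance with unit rows, $r=5$ and fractional load $1/N$ on which ALM-C, started at $x^0=0$ and $\lambda^0=0$, never reaches feasibility. This holds for all $\rho^0>0$ and all step sizes.*

**Proof.** Take disjoint five-element resource sets $T_1,\dots,T_{2N}$ and one further resource $*$. Block $t\le2N$ has the column $T_t$ at cost $0$, and $N$ private singleton columns at cost $1$. Two final blocks both have the column $\{*\}$. One of them also has $T_1,\dots,T_N$, and the other has $T_{N+1},\dots,T_{2N}$. All their columns cost $0$.

The instance is feasible. Uniform weights on the private columns, and on the sets $T_t$ of the final blocks, give load $1/N$.

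In the first sweep, block $t$ chooses $T_t$ and both final blocks choose $\{*\}$. While this persists, $\lambda_*=\sum_k\alpha^k$ and $\rho=\rho^0+\lambda_*/2$, and all other multipliers vanish. The first $2N$ blocks therefore stay. A final block pays $\lambda_*+\rho/2<5\rho/2$, whereas any alternative costs $5\rho/2$. No block ever moves. ∎

Recombining past iterates, as in the packing step of [1], does not help in this example. The blocks that must move violate nothing, so they receive no signal. We therefore price the resources that blocks *would like* to use.

### 3.2 Multipliers

Let $L$ be an ordered list of columns, with total usage $\ell$. A row $i$ is *closed* if $\ell_i>b_i-1$. An element of a group is *closed* if it is spanned by the elements that $L$ uses in that group. Other resources are *open*.

The list is *admissible* if no entry uses a resource closed by the entries before it. An admissible list has $\ell\in\mathcal K$. It may contain two columns of the same block.

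Given an admissible list $L$ and *surpluses* $w\in\mathbb R_+^V$, we define a multiplier vector $\lambda(L,w)$. It equals $+\infty$ on closed resources.

**Open rows.** Put $g_i=1+a/\theta_i$ and

$$P_i(w)=\sum_{v\in V}\mu_vs_{vi}w_v,\qquad\lambda_i(L,w)=\frac{P_i(w)}{\theta_i}\,g_i^{\ell_i-h_i}.\tag{3}$$

**Open matroid elements.** Let $V_E$ be the set of pool columns that use the group $E$, and let $e(v)$ be the element that $v$ uses. Call $J\subseteq V_E$ independent if its columns use distinct elements that form an independent set.

This defines a matroid on $V_E$. Its independence polytope contains $(\mu_v/\theta_E)_{v\in V_E}$, because $\mu(T)\le\bar y(e(T))\le\theta_E\,{\rm rk}(e(T))$ for all $T\subseteq V_E$. Hence there is a random independent set $J$ with

$$\Pr[v\in J]=\mu_v/\theta_E .$$

Such a distribution, supported on at most $|V_E|+1$ sets, can be computed in polynomial time [24]. We fix it once, and evaluate all expectations exactly.

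For an independent set $I\subseteq E$, let $R_J(I)$ be a subset of $J$ of maximum $w$-weight whose elements are independent after contracting $I$. Put $F(I)=\mathbb E\,w(R_J(I))$. If $L$ uses the set $I$ in $E$ and $e$ is open, define

$$\lambda_e(L,w)=q_e\big(F(I)-F(I\cup\{e\})\big).\tag{4}$$

**Payments.** An entry $v$ of $L$ *pays* $\lambda(L',w)^\top y(v)$, where $L'$ consists of the entries before it. Let $\Pi(L,w)$ be the sum of all payments.

**Lemma 3.1.** *If $L'$ is a sublist of an admissible list $L$ and $0\le w'\le w$, then $L'$ is admissible and $0\le\lambda(L',w')\le\lambda(L,w)$. Consequently, deleting entries or lowering surpluses never raises a payment.*

**Proof.** Deleting entries cannot close a resource, and (3) is monotone in $\ell$ and $w$. For (4), let $J_\tau=\{v\in J:w_v>\tau\}$. The greedy algorithm gives

$$F(I)=\mathbb E\int_0^\infty\big({\rm rk}(I\cup e(J_\tau))-{\rm rk}(I)\big)\,d\tau .$$

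For open $e$, it follows that

$$F(I)-F(I\cup\{e\})=\int_0^\infty\Pr\big[e\in{\rm span}(I\cup e(J_\tau))\big]\,d\tau .$$

This is nonnegative and nondecreasing in both $I$ and $w$. ∎

### 3.3 The BCD sweep

Let $\underline c_j=\min_{v\in\mathcal X_j}c(v)$ and $\Gamma=\bar c-\sum_j\underline c_j\ge0$. Give block $j$ an artificial column $o_j$ with zero usage and cost $\underline c_j+\Gamma+1$. Every assignment that contains an artificial column costs at least $\bar c+1$.

The method keeps one column and one value $u_j$ for each block. The value is the cost of that column plus its payment.

> **Algorithm 1 (DMM).**
>
> *Input:* the data of Assumption 2.1 and a tolerance $\delta\in(0,1]$.
>
> Set $\eta=\varepsilon/2$, $L^0=(o_1,\dots,o_p)$ and $u^0_j=c(o_j)$. For $k=0,1,\dots$:
>
> 1. Let $x^k$ be the assignment listed in $L^k$. If $c(x^k)<\bar c+\delta$, return $x^k$.
> 2. Set $w^k_v=(u^k_{j(v)}-c(v))_+$ for $v\in V$, and set $L\leftarrow L^k$.
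> 3. For $j=1,\dots,p$, solve
> $$\min_{z\in\mathcal X_j}\ c(z)+(1+\eta)\,\lambda(L,w^k)^\top y(z).\tag{5}$$
> If the minimum is less than $u_j^k$, append a minimizer to $L$. In that case we say that block $j$ *moves*.
> 4. Call the resulting list $\hat L^k$. Delete the old column of every block that moved, and call the result $L^{k+1}$.
> 5. Let $u_j^{k+1}$ be the cost of block $j$'s column in $L^{k+1}$ plus its payment in $L^{k+1}$ under $w^k$.

An appended column has a finite price, so all lists are admissible. Subproblem (5) is one linear oracle call. Infinite multipliers can be replaced by a number so large that every column using a closed resource fails the test in Step 3.

For unit rows, (5) has the form of the classical update of [1], with multipliers $(1+\eta)P_i(w^k)/(a+\theta_i)$ and a large penalty on occupied resources.

## 4 Convergence Analysis

### 4.1 Balance of the multipliers

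Fix an admissible list $L$ and surpluses $w$, and write $\lambda=\lambda(L,w)$. Define the *charge* of $v\in V$ by

$$\kappa_v=\sum_{\text{open rows }i}\lambda_iy_i(v)+\sum_{\text{closed rows }i}s_{vi}w_v+\sum_{E:\,v\in V_E}\min\{w_v,\lambda_{e(v)}\}.\tag{6}$$

**Lemma 4.1.** *Under Assumption 2.1,*

$$\sum_{v\in V}\mu_v\kappa_v\le a\,\Pi(L,w)+(1-a-\varepsilon)\sum_{v\in V}\mu_vw_v.$$

**Proof.** We bound the contribution of each coupling constraint to the left-hand side.

*Rows.* An open row contributes $\lambda_i\bar y_i\le P_ig_i^{\ell_i-h_i}$. A closed row contributes $P_i$, which obeys the same bound because $\ell_i\ge h_i$.

Let $\Pi_i$ be the total paid for row $i$. Consider an entry that raises its load from $t$ to $t+y$, where $0<y\le1$. It pays $yP_iq_ig_i^t/\theta_i$ for this row. By convexity,

$$g_i^{t+y}-g_i^t\le y(g_i-1)g_i^t=\frac{a\,y\,g_i^t}{\theta_i}.$$

Summing over the entries gives $P_iq_i(g_i^{\ell_i}-1)\le a\Pi_i$. The row therefore contributes at most

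$$a\Pi_i+q_i\sum_{v\in V}\mu_vs_{vi}w_v.\tag{7}$$

*Groups.* Let $L$ use the set $I\subseteq E$, and let $q=\theta_E/(a+\theta_E)$ be the common value of $q_e$ on $E$. The payments for $E$ telescope to

$$\Pi_E=q\big(F(\emptyset)-F(I)\big).$$

Fix an outcome of $J$ and put $R=R_J(I)$. Add the elements of $e(R)$ to $I$ one at a time. Each is open when it is added. By the monotonicity in Lemma 3.1, its multiplier at that moment is at least its multiplier at $I$. Hence

$$\sum_{v\in R}\lambda_{e(v)}\le q\big(F(I)-F(I\cup e(R))\big)\le qF(I).$$

Bound the minimum in (6) by $\lambda_{e(v)}$ on $R$ and by $w_v$ on $J\setminus R$. Since $\mathbb E\,w(J)=F(\emptyset)$, the group contributes

$$\theta_E\,\mathbb E\sum_{v\in J}\min\{w_v,\lambda_{e(v)}\}\le\theta_E\big(F(\emptyset)-F(I)+qF(I)\big).$$

Because $\theta_E(1-q)=aq$, the right-hand side equals

$$a\Pi_E+q\,\theta_EF(\emptyset)=a\Pi_E+q\sum_{v\in V_E}\mu_vw_v.\tag{8}$$

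Sum (7) and (8) over all constraints and apply (2). ∎

### 4.2 Convergence of DMM

**Lemma 4.2.** *For every $k$, block $j$ pays at most $u^k_j-c(x^k_j)$ in $L^k$ under $w^k$. Moreover, $d_j:=u_j^k-u_j^{k+1}\ge0$. If block $j$ moves and its new column pays $\pi_j$ in $\hat L^k$, then $d_j\ge\eta\pi_j$.*

**Proof.** The first claim holds for $k=0$, because artificial columns pay nothing. Assume that it holds for $k$.

If block $j$ does not move, the entries before it in $L^{k+1}$ form a sublist of those before it in $L^k$. Lemma 3.1 gives $u_j^{k+1}\le u_j^k$.

If block $j$ moves to $z$, the same lemma and Step 3 give

$$u_j^{k+1}\le c(z)+\pi_j<u_j^k-\eta\pi_j.$$

Thus $u^{k+1}\le u^k$, and so $w^{k+1}\le w^k$. Step 5 and Lemma 3.1 now give the first claim for $k+1$. ∎

**Lemma 4.3.** *Let $\kappa$ be the charges for $(\hat L^k,w^k)$. Then every $v\in V$ satisfies*

$$w_v^k\le d_{j(v)}+(1+\eta)\kappa_v.$$

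**Proof.** Put $j=j(v)$ and $\lambda=\lambda(\hat L^k,w^k)$. Whether or not block $j$ moves, $u_j^{k+1}$ is at most the minimum in (5). Multipliers only increase during the sweep, so

$$u_j^k-d_j\le c(z)+(1+\eta)\lambda^\top y(z)\qquad(z\in\mathcal X_j).\tag{9}$$

Let $Z$ be the set of rows closed by $\hat L^k$. If $\sum_{i\in Z}s_{vi}\ge1$, or if $v$ uses a matroid element with multiplier at least $w_v^k$, then $\kappa_v\ge w_v^k$ and the claim holds.

Otherwise, take the column $v'$ that Definition 2.2 provides for $Z$. It satisfies $c(v')\le c(v)$ and $\lambda^\top y(v')\le\kappa_v$. Applying (9) to $v'$ gives

$$u_j^k-c(v)\le d_j+(1+\eta)\kappa_v.$$

The right-hand side is nonnegative, so it also bounds $w_v^k$. ∎

**Theorem 4.1 (Global linear convergence).** *Under Assumption 2.1, and for arbitrary real costs, Algorithm 1 stops after at most*

$$1+\frac4{\varepsilon^2}\ln\frac{p(\Gamma+1)}\delta$$

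*sweeps, each consisting of $p$ linear oracle calls. It returns a feasible solution $x$ of (1) with $c(x)<\bar c+\delta$. For integer costs, the choice $\delta=\lfloor\bar c\rfloor+1-\bar c$ gives $c(x)\le\bar c$.*

**Proof.** Define

$$D_k=\sum_ju_j^k-\bar c,\qquad G=\sum_{v\in V}\mu_vw_v^k.$$

Payments are nonnegative, and $w_v^k\ge u^k_{j(v)}-c(v)$. Hence

$$c(x^k)-\bar c\le D_k\le G.\tag{10}$$

Suppose that the algorithm does not stop at iteration $k$, so that $c(x^k)\ge\bar c+\delta$. Put $\Delta=\sum_jd_j=D_k-D_{k+1}$. The list $\hat L^k$ consists of $L^k$ followed by the new columns. By Lemma 4.2 and (10),

$$\Pi(\hat L^k,w^k)\le\sum_ju_j^k-c(x^k)+\frac\Delta\eta\le G+\frac\Delta\eta .$$

Multiply the inequality of Lemma 4.3 by $\mu_v$, sum over $V$, and apply Lemma 4.1:

$$G\le\Delta+(1+\eta)\Big[a\Big(G+\frac\Delta\eta\Big)+(1-a-\varepsilon)G\Big].$$

Rearranging gives

$$\big[1-(1+\eta)(1-\varepsilon)\big]\,G\le\Big[1+\frac{a(1+\eta)}\eta\Big]\Delta .$$

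Since $\eta=\varepsilon/2$, the left coefficient is at least $\varepsilon/2$. Since $a\le1-\varepsilon$, the right coefficient is at most $2/\varepsilon$. Thus $\Delta\ge\varepsilon^2G/4$, and (10) yields

$$D_{k+1}\le(1-\varepsilon^2/4)\,D_k.$$

Initially $D_0\le p(\Gamma+1)$. If the algorithm does not stop at any of the iterations $0,\dots,k$, then

$$\delta\le D_k\le{\rm e}^{-k\varepsilon^2/4}\,p(\Gamma+1).$$

This proves the bound on the number of sweeps.

The returned assignment costs less than $\bar c+1$, so it contains no artificial column. Its list is admissible, so it is feasible. For integer costs and the stated $\delta$, we have $c(x)<\lfloor\bar c\rfloor+1$, and hence $c(x)\le\bar c$. ∎

**Corollary 4.1.** *Suppose that every column meets at most $r$ coupling constraints, and let $\theta$ be as in either part of Proposition 2.1. Then every fractional solution of load at most $\theta$ represents a point in the integer hull of (1). In particular,*

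$$f^{\rm IP}\le f^{\rm DW}(\theta).$$

*For rational data with unit rows and matroid groups, if $f^{\rm DW}(\theta)$ is finite, a feasible solution of at most this cost can be found in deterministic oracle-polynomial time.*

**Proof.** The default sensitivities do not depend on the costs. Let $\bar x$ be the point represented by the fractional solution. Apply Theorem 4.1 to an arbitrary cost vector $c$ and let $\delta\to0$. The feasible set is finite, so some feasible $x$ has $c^\top x\le c^\top\bar x$. Therefore no hyperplane separates $\bar x$ from the integer hull.

For the algorithm, scale the costs to integers. The equivalence of optimization and separation [24] gives an optimal fractional solution, with a pool and weights of polynomial encoding length. With $\delta$ as in Theorem 4.1, the number of sweeps is polynomial.

Each sweep computes $u^{k+1}$ as a piecewise affine function of $u^k$, whose coefficients have a common denominator of polynomial length. All numbers therefore keep polynomial length. ∎

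## 5 Applications

### 5.1 Train timetabling and set packing

Consider a space-time timetabling model as in [1], in which every train must run. Suppose that conflicts are described by explicit unit rows and that each path meets at most $r$ of them. Then (5) is a shortest path problem in an acyclic graph.

Given a fractional timetable of load at most $1/(8r-2)$, DMM schedules all trains with $O(p\log(p(\Gamma+1)/\delta))$ shortest path computations. The cost exceeds the fractional cost by less than $\delta$.

At higher loads there is still a guarantee for each individual block, however long or unequal the columns are.

**Corollary 5.1.** *Suppose that all constraints are unit rows and that a fractional solution has load at most $1/(4t-2)$, where $t\ge1$. Then one can choose a pool column for each block, at total cost at most $\bar c$, and give the blocks disjoint resource sets, each containing at least a $1-1/t$ fraction of the chosen column.*

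**Proof.** Replace each block by the subsets of its pool columns that retain at least this fraction. Label each subset by its original column and give it that column's cost.

For a pool column $v$ with $n_v$ resources, put $s_{vi}=t/n_v$ on those resources. These are valid sensitivities and sum to at most $t$. Apply Proposition 2.1(i) and Theorem 4.1, and let $\delta\to0$. ∎

### 5.2 Coloring an intersection of matroids

**Theorem 5.1.** *Let $M_1,\dots,M_r$ be matroids on a common ground set, given by independence oracles. Suppose that in each matroid the ground set can be partitioned into $\chi$ independent sets. Give every element a list of $(4r-2)\chi$ colors, with arbitrary rational costs.*

*A deterministic polynomial-time algorithm colors the elements from their lists so that every color class is independent in every $M_t$. The total cost is at most the sum of the average costs of the lists.*

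**Proof.** The blocks are the elements, and their columns are the colors on their lists. For each color and each $t$, create a group carrying a copy of $M_t$. A column uses the copy of its element in each of the $r$ groups of its color.

Give each column the weight $1/((4r-2)\chi)$. Every set $S$ satisfies $|S|\le\chi\,{\rm rk}_{M_t}(S)$, so the load is at most $1/(4r-2)$. Apply Corollary 4.1. ∎

### 5.3 The restricted submodular Santa Claus problem

There are $n$ items and a monotone submodular function $f$ with $f(\emptyset)=0$, given by a value oracle. Each player accepts a specified subset of the items. The goal is to give the players disjoint sets of accepted items so as to maximize the smallest value of $f$.

A solution of the *configuration LP* at value $T>0$ gives each player a probability distribution on sets $C$ of accepted items with $f(C)\ge T$. Each item must have total weight at most one.

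**Theorem 5.2.** *From an explicit solution of the configuration LP at value $T$, an allocation of value at least $T/36$ can be computed in deterministic polynomial time.*

**Proof.** Let $\sigma=T/36$, and call an item $i$ *big* if $f(\{i\})\ge\sigma$. Replace each configuration that contains a big item by one such item. Call the other configurations *small*.

*Step 1: clusters.* This step is due to Bansal and Sviridenko [25]. Consider the weighted bipartite graph between players and big items. Shift weight around cycles, preserving the total at each vertex, until the support is a forest.

Root each tree that contains a player at a player. At each item, delete all child edges except a heaviest one. Every deleted edge has weight at most $1/2$. Every item now has degree at most two. In each resulting component, only the top player can have lost an edge, and that player has lost at most one.

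If a component contains an item of degree one, re-root it at that item and give every player its parent item.

Every other component containing players has $t$ players and $t-1$ items, for some $t$. Call it a *cluster*. Re-rooting a cluster at any one player serves all its other players with big items. The players of a cluster place weight at most $(t-1)+1/2$ on big items. Their small configurations therefore have total weight $W\ge1/2$.

It remains to serve one player of each cluster using items that are not big.

*Step 2: pieces.* Order the items of a small configuration $C$, and let $\omega_i$ be their successive marginal values. Submodularity gives $0\le\omega_i<\sigma$ and $f(S)\ge\omega(S)$ for all $S\subseteq C$.

Round each $\omega_i$ down to a multiple of $\sigma/n$. The total is still at least $35\sigma$. We can therefore greedily extract twelve disjoint *pieces* of $C$, each with $\omega$-value in $[2\sigma,3\sigma)$.

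Treat each cluster as a block and its pieces as pool columns. If a configuration has LP weight $z$, give each of its pieces the weight $z/(12W)$. These weights sum to one in each block, and every item has load at most $1/6$.

*Step 3: DMM.* Let the columns of a block be all subsets of its pieces with $\omega$-value at least $\sigma$, labeled by their piece. All costs are zero, and the items are unit rows. The block oracle solves one covering knapsack problem per piece. Dynamic programming does this in polynomial time, because the target is $n$ units of $\sigma/n$.

For a piece $v$, put $s_{vi}=2\omega_i/\omega(v)$ on its items. Removing items of total sensitivity less than one leaves $\omega$-value greater than $\omega(v)/2\ge\sigma$. These sensitivities are therefore valid, and they sum to $2$.

Proposition 2.1(i) applies with $r=2$ and $\theta=1/6$. By Theorem 4.1, DMM finds disjoint columns, one for each cluster. Give each column to the player who owns its piece, and serve the other players as in Step 1. Every player receives value at least $\sigma$. ∎

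Bamas, Garg and Rohwedder [23] show that a solution of the configuration LP, at a value that is at least an absolute constant times the optimum, can be computed in polynomial time. Together with Theorem 5.2, this gives a constant-factor approximation algorithm.

## 6 Conclusion

Linear block updates suffice to obtain an exactly feasible solution at the tightened Lagrangian bound, provided that the multipliers are computed from the blocks' surpluses. The method converges linearly, handles arbitrary matroid constraints, and for fixed capacities needs a tightening of optimal order.

Three questions remain open. We do not know whether a polynomial-time method can reach the load $1/r$ for unit rows, or whether a rule of this kind can dispense with the fractional solution. We also do not know how to treat covering constraints, such as those in vehicle routing. The method has not been tested numerically.
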